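\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\usepackage[hidelinks]{hyperref}

\sectionfont{\scshape\centering\fontsize{11}{14}\selectfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{\large\bf INTERTWININGS FOR GENERAL $\beta$ DIFFUSIONS:\\ A CUBIC FAMILY AND A CONVERSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Assiotis proved that, for $\beta\ge1$, the Dixon--Anderson kernel intertwines $\beta$-Laguerre, and also $\beta$-Jacobi, processes with $n+1$ and $n$ particles. We extend this to all $\beta>0$ and to a family of diffusions whose squared diffusion coefficient is a polynomial of degree at most three, vanishing at the finite endpoints of the state interval, with a matching inward pointing drift of degree at most two. We also prove a converse. Unless $(\beta,n)=(2,1)$, any two diffusions with smooth coefficients and independent driving noises that are intertwined by this kernel have generators of this polynomial form. Finally, on a compact interval we intertwine Feynman--Kac semigroups for a larger, quartic, family, and we show that for $\beta\neq2$ no further generators with smooth coefficients and independent noises arise when potentials are allowed.
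\end{abstract}

\section{Introduction}

This paper determines which diffusions driven by independent Brownian motions are intertwined by the Dixon--Anderson kernel. For Dyson Brownian motion such a relation was found by Warren \cite{Warren} for $\beta=2$, by Gorin and Shkolnikov \cite{GS} for $\beta\ge1$, and by Ramanan and Shkolnikov \cite{RS} for $\beta>0$. Our starting point is the theorem of Assiotis \cite{Assiotis}, which gives it for the $\beta$-Laguerre and $\beta$-Jacobi processes with $\beta\ge1$. Kawamoto and Shibukawa \cite{KS} later found further kernels for the $\beta$-Laguerre process, again with $\beta\ge1$. We show that the three classical examples belong to a larger family, whose generators need not preserve the degree of polynomials, and that this family is complete in the sense of Theorem \ref{Converse} below.

We first describe the processes. Throughout, $\beta>0$ and $\theta=\beta/2$. Let $I\subseteq\R$ be a closed interval with non-empty interior $I^\circ$, and set
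\begin{align*}
W^m(I)=\{x\in I^m:x_1\le\dots\le x_m\},\qquad
\Omega^m=\{x\in (I^\circ)^m:x_1<\dots<x_m\}.
\end{align*}
A pair of real polynomials $a(z)=\sum a_kz^k$, $b(z)=\sum b_kz^k$ is \textit{admissible} on $I$ if $a>0$ on $I^\circ$, $a=0$ at each finite endpoint, $b\ge0$ at a finite left endpoint and $b\le0$ at a finite right endpoint. In that case $(a,b+\theta a')$ is admissible too. With independent standard Brownian motions $B_1,\dots,B_m$, consider in $W^m(I)$ the system
\begin{align}\label{sde}
\begin{split}
dX_i(t)&=\sqrt{2a(X_i(t))}\,dB_i(t)+D_i(X(t))\,dt,\\
D_i(x)&=b(x_i)+2\theta\sum_{j:\,x_j\ne x_i}\frac{a(x_i)}{x_i-x_j}.
\end{split}
\end{align}
Particles may collide when $\beta<1$, so we specify what a solution is. Call an endpoint $z$ of $I$ \textit{inert} if $a'(z)=b(z)=0$. There are no such endpoints in the Laguerre and Jacobi cases. Call $x$ \textit{regular} if its coordinates are distinct, apart from those located at an inert endpoint. A solution is a continuous process, defined up to the time $\zeta$ at which it leaves every compact set, which satisfies (\ref{sde}) with each drift term locally integrable on $[0,\zeta)$ and is regular for Lebesgue almost all $t<\zeta$. By Proposition \ref{wellposed} there is a unique strong solution from every starting point. We write $P^{(m)}_{a,b}(t)$ for its semigroup, killed at $\zeta$. The generator is
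\begin{align}\label{generator}
\cL^{(m)}_{a,b}=\sum_{i=1}^m\left(a(x_i)\partial_i^2+b(x_i)\partial_i\right)+2\theta\sum_{i<j}\frac{a(x_i)\partial_i-a(x_j)\partial_j}{x_i-x_j}.
\end{align}

For $x_1<y_1<x_2<\dots<y_n<x_{n+1}$, the Dixon--Anderson density \cite{Dixon,Anderson} is
\begin{align}\label{density}
\lambda(x,y)=\frac{\Gamma((n+1)\theta)}{\Gamma(\theta)^{n+1}}\prod_{i<k}(x_k-x_i)^{1-2\theta}\prod_{j<l}(y_l-y_j)\prod_{i,j}|y_j-x_i|^{\theta-1},
\end{align}
and $\lambda(x,y)=0$ for all other $y$. We denote by $\Lambda=\Lambda^\theta_{n,n+1}$ the Markov kernel $\lambda(x,y)dy$ from $W^{n+1}(I)$ to $W^n(I)$, extended by weak continuity to $x$ with repeated coordinates. Our first result is the following.

\begin{thm}\label{Main}
Let $\beta>0$ and $n\ge1$. Let $(a,b)$ be admissible on $I$, with
\begin{align}\label{cubic}
\deg a\le3,\qquad \deg b\le2,\qquad b_2=(1-n\theta)a_3.
\end{align}
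Then, for all $t\ge0$, as kernels from $W^{n+1}(I)$ to $W^n(I)$,
\begin{align}\label{intertwining}
P^{(n+1)}_{a,b}(t)\,\Lambda=\Lambda\,P^{(n)}_{a,b+\theta a'}(t).
\end{align}
If $I$ is compact or $a_3=0$, neither process explodes. In the remaining case (\ref{intertwining}) is an identity between sub-Markov kernels.
\end{thm}

\begin{rmk}
Theorem 1.1 of \cite{Assiotis} consists of the following two cases, with $\beta\ge1$, $d\ge2$ and $p,q\ge1$:
\begin{align*}
I&=[0,\infty),& a&=2z,& b&=\theta(d-2);\\
I&=[0,1],& a&=2z(1-z),& b&=2\theta\left(p-1-(p+q-2)z\right).
\end{align*}
Theorem \ref{Main} deforms the second one. For any $c<1$ we may take
\begin{align*}
a=2z(1-z)(1-cz),\qquad b=2\theta\left(p-1-(p+q-2)z\right)-2c(1-n\theta)z(1-z).
\end{align*}
It also covers $a=z^2$, $a=z(1+z)$, and the $\beta$-Hua--Pickrell diffusions studied in \cite{AV}, for which $I=\R$ and $a$ is a multiple of $1+z^2$. For quadratic $a$ and $\beta=2$, see \cite{AssiotisHP,AssiotisExact}.

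The sign condition on $b$ cannot be dropped. Suppose $b(z)<0$ at a left endpoint $z$ and $X_1(0)=z<X_2(0)$. Then for a short time $X_1-z$ would be a non-negative process started at $0$ with strictly negative drift, which is impossible.
\end{rmk}

In the converse we assume no symmetry and nothing about the form of the interaction. Consider arbitrary operators
\begin{align}\label{general}
\cA=\sum_{i=1}^{n+1}\left(\alpha_i(x)\partial_{x_i}^2+u_i(x)\partial_{x_i}\right),\qquad
\cB=\sum_{j=1}^{n}\left(\gamma_j(y)\partial_{y_j}^2+v_j(y)\partial_{y_j}\right),
\end{align}
with $C^\infty$ coefficients on $\Omega^{n+1}$ and $\Omega^n$. We say that a sub-Markov semigroup $P(t)$ on $W^{n+1}(I)$ has \textit{interior generator} $\cA$ if
\begin{align*}
P(t)f(x)=f(x)+\int_0^tP(s)\cA f(x)\,ds,\qquad f\in C_c^\infty(\Omega^{n+1}),\ x\in\Omega^{n+1},
\end{align*}
and similarly for $\cB$. By It\^o's formula this holds for a diffusion that solves the corresponding SDE while in the open chamber, whatever it does on the boundary.

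\begin{thm}\label{Converse}
Let $\beta>0$ and $n\ge1$. Suppose that $P(t)$ and $Q(t)$ have interior generators $\cA$ and $\cB$ of the form (\ref{general}), and that $P(t)\Lambda=\Lambda Q(t)$ for all $t\ge0$. Then there are smooth functions $a,b$ on $I^\circ$ such that
\begin{align}\label{form}
\cA=\cL^{(n+1)}_{a,b},\qquad \cB=\cL^{(n)}_{a,b+\theta a'}.
\end{align}
If $(\beta,n)\ne(2,1)$, then $a$ and $b$ are polynomials satisfying (\ref{cubic}). If $(\beta,n)=(2,1)$, then $b$ is affine.
\end{thm}

For $\beta=2$, Assiotis, O'Connell and Warren \cite{AOW} intertwine the Karlin--McGregor semigroups of general one-dimensional diffusions, and pass to Markov semigroups by Doob transforms. It is natural to ask how much of this freedom remains for other $\beta$. Replacing $\lambda(x,y)$ by $H(x)^{-1}\lambda(x,y)h(y)$, with $H,h$ smooth and positive, amounts to conjugating $\cA$ and $\cB$. This preserves the form (\ref{general}) up to potentials. The next result therefore answers the question at the level of generators. Put $\kappa=b_2-(1-n\theta)a_3$ and
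\begin{align*}
U(x)&=n\theta\Big(\kappa\sum_ix_i+a_4(n\theta+1)\sum_ix_i^2+2\theta a_4\sum_{i<k}x_ix_k\Big),\\
V(y)&=(n+1)\theta\Big(\kappa\sum_jy_j+a_4((n+1)\theta+1)\sum_jy_j^2+2\theta a_4\sum_{j<l}y_jy_l\Big).
\end{align*}
We write $P^{(m)}_{a,b;U}(t)f(x)=\E_x[e^{\int_0^tU(X(s))ds}f(X(t))]$ for the Feynman--Kac semigroup with potential $U$.

\begin{thm}\label{Quartic}
Let $\beta>0$ and $n\ge1$, and consider the condition
\begin{align}\label{quartic}
\deg a\le4,\qquad\deg b\le3,\qquad b_3=2a_4.
\end{align}
\begin{enumerate}
\item[(i)] If $I$ is compact and $(a,b)$ is admissible and satisfies (\ref{quartic}), then for all $t\ge0$,
\begin{align*}
P^{(n+1)}_{a,b;U}(t)\,\Lambda=\Lambda\,P^{(n)}_{a,b+\theta a';V}(t).
\end{align*}
\item[(ii)] Let $\beta\ne2$ and let $I$ be arbitrary. Let $\cA,\cB$ be as in (\ref{general}) and let $\tilde U,\tilde V$ be smooth on $\Omega^{n+1},\Omega^n$. Suppose that
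\begin{align}\label{withpotentials}
(\cA+\tilde U)\Lambda f=\Lambda(\cB+\tilde V)f\quad\text{on }\Omega^{n+1},\text{ for all }f\in C_c^\infty(\Omega^n).
\end{align}
Then (\ref{form}) holds with polynomials $a,b$ satisfying (\ref{quartic}), and $\tilde U-U$ and $\tilde V-V$ equal the same constant.
\end{enumerate}
\end{thm}

Condition (\ref{cubic}) depends on $n$ when $a_3\neq0$. As a result, the relation can be iterated only for quadratic $a$.

\begin{cor}
Let $\beta>0$ and $n\ge1$. Suppose that three semigroups in dimensions $n+2$, $n+1$ and $n$ have interior generators of the form (\ref{general}), and that consecutive ones are intertwined by the Dixon--Anderson kernels. Then the generators are $\cL^{(n+2-k)}_{a,b+k\theta a'}$, $k=0,1,2$, with $\deg a\le2$ and $\deg b\le1$. Conversely, for every admissible pair of these degrees and every $m$, consecutive members of the sequence $P^{(m-k)}_{a,b+k\theta a'}(t)$, $0\le k<m$, are intertwined.
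\end{cor}
\begin{proof}
Theorem \ref{Converse} for the upper pair gives $\deg a\le 3$, $\deg b\le 2$ and $b_2=(1-(n+1)\theta)a_3$. For the lower pair it gives $b_2+3\theta a_3=(1-n\theta)a_3$, also when $(\beta,n)=(2,1)$. Hence $a_3=b_2=0$. The last assertion follows from Theorem \ref{Main}.
\end{proof}

We end the introduction with a word on the method. The proofs in \cite{RS,Assiotis,KS} exponentiate the generator on finite dimensional spaces of Jack polynomials and then solve a moment problem. The first step is unavailable when $a_3\ne0$, because the generator raises degrees. The second already fails for $a=z^2$, where log-normal laws appear. We instead apply the generators directly to $\lambda$, for arbitrary smooth $a$ and $b$, and express the result through divided differences. This one formula serves for both the direct statements and the converses. We then pass to semigroups using the superposition principle for Fokker--Planck equations.

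The pointwise identity (\ref{kernelidentity}) that we obtain for polynomial $a,b$ is of a known type. It is a kernel function identity in the sense of Halln\"as and Langmann \cite{HL} for quadratic $a$, and for higher degree it is a counterpart in algebraic coordinates of the identity of Langmann and Takemura \cite[Corollary 3.2]{LT} for Inozemtsev Hamiltonians. Our contributions are the relations between semigroups in the generality above, and the converses.

\section{Preliminaries on the kernel and the diffusions}

We write $N=n+1$, and $g[z_1,\dots,z_k]$ for the divided differences of a function $g$. These are smooth in all variables when $g$ is smooth.

Let $w=(w_1,\dots,w_N)$ have the Dirichlet distribution with all parameters $\theta$. For $x$ with distinct coordinates, the ordered roots of the monic polynomial
\begin{align*}
z\mapsto\sum_{i=1}^Nw_i\prod_{k\ne i}(z-x_k)
\end{align*}
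have density (\ref{density}); see \cite{Anderson} and \cite[Proposition 4.2.1]{Forrester}. As in \cite{AN}, the law of these roots gives the continuous extension of $\Lambda(x,\cdot)$ to all $x$. Let $e=(e_1,\dots,e_m)$ be the elementary symmetric polynomials in $m$ variables, and let
\begin{align*}
\cD_m=\{F\circ e:F\in C^\infty(\R^m)\}.
\end{align*}
As a class of functions on $W^m(I)$ it contains $C_c^\infty(\Omega^m)$, since $e$ is injective on $W^m(\R)$ and a local diffeomorphism on $\Omega^m$. If $x^{(i)}$ denotes $x$ with $x_i$ removed, then
\begin{align}\label{dirichlet}
\Lambda(F\circ e)(x)=\E\,F\Big(\sum_{i=1}^Nw_i\,e(x^{(i)})\Big).
\end{align}
So $\Lambda$ maps $\cD_n$ to smooth symmetric functions on $\R^N$.

Moreover, if $f$ is continuous on $W^n(I)$ and vanishes at infinity, then $\Lambda f$ vanishes at infinity on $W^N(I)$. To see this, let $|x|\to\infty$ along a sequence with $x/|x|\to\xi$. The sum of the roots is $\sum(1-w_i)x_i$, and $\sum(1-w_i)\xi_i\ne0$ almost surely because $\xi\neq0$ and $N\ge2$. Hence the vector of roots tends to infinity almost surely.

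We turn to the operator $\cL=\cL^{(m)}_{a,b}$. Let $f\in C^2(\R^m)$ be symmetric, and write $f_i,f_{ij}$ for its derivatives. The numerator $a(x_i)f_i-a(x_j)f_j$ in (\ref{generator}) is $C^1$ and vanishes on $\{x_i=x_j\}$. So the quotient is an average of first derivatives of the numerator. It extends continuously, with value
\begin{align}\label{diagonal}
a'(x_i)f_i+a(x_i)(f_{ii}-f_{ij})\qquad\text{on }\{x_i=x_j\}.
\end{align}
Thus $\cL f$ is continuous, and $f\mapsto\cL f$ is continuous from $C^2_{\rm loc}$ to $C_{\rm loc}$. Also, $\cL$ preserves symmetric polynomials. At regular points $\cL f=\sum_i(a(x_i)f_{ii}+D_if_i)$. Hence for every solution of (\ref{sde}),
\begin{align}\label{mp}
M^f(t)=f(X(t))-f(X(0))-\int_0^t\cL f(X(s))\,ds
\end{align}
is a local martingale on $[0,\zeta)$.

Systems like (\ref{sde}) have been solved under various hypotheses in \cite{CL,GM,JK,Kahn}, and in a general framework by Ma{\l}ecki \cite{Malecki}. We need all admissible pairs, as well as the equivalence with the martingale problem, so we include a proof. The use of symmetric functions for existence and of the $\ell^1$ distance for uniqueness follows Graczyk and Ma{\l}ecki \cite{GM}. The strategy of allowing a boundary term and then showing that it vanishes goes back to C\'epa and L\'epingle \cite{CL}.

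\begin{prop}\label{wellposed}
Let $\theta>0$ and let $(a,b)$ be admissible on $I$. For every initial law, (\ref{sde}) has a strong solution, which is pathwise unique and unique in law. Any continuous $W^m(I)$-valued process, defined up to its explosion time, for which (\ref{mp}) is a local martingale for all symmetric polynomials $f$, has the law of a solution.
\end{prop}

\begin{proof}
We use the following fact; see \cite[Lemma IX.3.3]{RY}.
\begin{itemize}
\item[$(*)$] A continuous semimartingale $Z$ with $\int_0^t\one_{\{Z>0\}}Z^{-1}d\langle Z\rangle<\infty$ for all $t$ has zero local time at $0$. If in addition $Z\ge0$, then by Tanaka's formula its finite variation part does not charge $\{Z=0\}$.
\end{itemize}

\paragraph{Step 1} We solve the martingale problem. Suppose that a smooth symmetric $f$ attains its maximum over $W^m(I)$, hence over $I^m$, at $x$. Then $a(x_i)f_i=0$, $a(x_i)f_{ii}\le0$ and $b(x_i)f_i\le0$ for each $i$. If $x_i=x_j\in I^\circ$, then (\ref{diagonal}) equals $\frac12a(x_i)(\partial_i-\partial_j)^2f\le0$. If $x_i=x_j$ is an endpoint, it equals $a'(x_i)f_i\le0$. So $\cL f(x)\le0$.

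Thus $\cL$, acting on symmetric functions in $C_c^\infty(\R^m)$, is a densely defined operator on $C_0(W^m(I))$ with the positive maximum principle. By \cite[Theorem 4.5.4]{EK}, the martingale problem of such an operator has a c\`adl\`ag solution $X$ in the one-point compactification, for every initial law. For $f$ in the domain and $|c|\le\|f\|_\infty$ we have $\cL(f-c)^2\le C$ and $\cL(f-c)^4\le C(f-c)^2$. Conditioning at time $s$ gives $\E(f(X(t))-f(X(s)))^4\le C^2(t-s)^2$. By Kolmogorov's criterion, applied to a countable separating family, $X$ is continuous. So a process as in the last sentence of the proposition exists.

In Steps 2 and 3, $X$ is any such process, and we show that it solves (\ref{sde}). By stopping we work in a compact set. By polynomial approximation, $M^f$ is then a martingale for every smooth symmetric $f$, and
\begin{align*}
d\langle M^f,M^g\rangle=2\sum_ia(X_i)f_i(X)g_i(X)\,dt.
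\end{align*}

\paragraph{Step 2} We show that $X(t)$ is regular for almost all $t$. Suppose that exactly $k\ge2$ coordinates of $x$ equal $z$, where $z$ is not an inert endpoint. From a fixed countable family of smooth cutoffs choose $\chi$ equal to $1$ near $z$ and to $0$ near the other coordinates of $x$. For $\xi\in I^m$ put
\begin{align*}
g(\xi)=\begin{cases}\sum_{i<j}\chi(\xi_i)^2\chi(\xi_j)^2(\xi_i-\xi_j)^2,& z\in I^\circ,\\[2pt]
\sum_i\chi(\xi_i)^2|\xi_i-z|,& z\text{ an endpoint}.\end{cases}
\end{align*}
This is the restriction of a smooth symmetric function. It satisfies $g\ge0$, $g(x)=0$ and $\sum_ia(\xi_i)g_i^2\le Cg$. By (\ref{diagonal}), $\cL g(x)$ equals
\begin{align*}
2k(k-1)(1+k\theta)a(z)\qquad\text{or}\qquad k|b(z)|+\theta k(k-1)|a'(z)|,
\end{align*}
respectively, and so it is positive. By $(*)$ applied to $g(X)$, the process spends no time in $\{g=0,\ \cL g>0\}$. Countably many of these sets cover all points that are not regular.

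\paragraph{Step 3} We recover the equation. For $0\le k<m$ let $s_k(x)=x_{k+1}+\dots+x_m$. On $W^m(I)$ this is the uniform limit, as $\epsilon\downarrow0$, of
\begin{align*}
f^\epsilon(x)=\epsilon\log\sum_{|J|=m-k}\exp\Big(\epsilon^{-1}\sum_{i\in J}x_i\Big),
\end{align*}
where $J$ runs over subsets of $\{1,\dots,m\}$. These functions are smooth, symmetric and convex, with $0\le f^\epsilon_i\le1$. In the identity
\begin{align*}
\frac{a(x_i)f^\epsilon_i-a(x_j)f^\epsilon_j}{x_i-x_j}=a(x_i)\frac{f^\epsilon_i-f^\epsilon_j}{x_i-x_j}+a[x_i,x_j]f^\epsilon_j
\end{align*}
the first term on the right is non-negative, by symmetry and convexity. Therefore $\cL f^\epsilon\ge-C$ uniformly in $\epsilon$.

Let $x$ be regular. If $x_i$ is not repeated, then $f^\epsilon_i\to\one_{\{i>k\}}$ and $f^\epsilon_{ii}\to0$. If it is repeated, then $a(x_i)=D_i(x)=0$. Hence $\cL f^\epsilon(x)\to\sum_{i>k}D_i(x)$. By Step 2 and bounded convergence of the brackets, $M^{f^\epsilon}$ converges in $L^2$ to a continuous martingale $M_k$, with
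\begin{align*}
d\langle M_k,M_l\rangle=2\sum_{i>\max(k,l)}a(X_i)\,dt.
\end{align*}
Pass to a subsequence along which the convergence is almost surely locally uniform. Fatou's lemma, on each time interval, shows that $\sum_{i>k}D_i(X)$ is integrable and that
\begin{align*}
ds_k(X)=dM_k+\sum_{i>k}D_i(X)\,dt+dK_k,
\end{align*}
where $K_k$ is continuous, non-decreasing and starts from $0$. Clearly $K_0=0$, and we put $K_m=M_m=0$. On compact subsets of $\{x_k<x_{k+1}\}$ the functions $\cL f^\epsilon$ are uniformly bounded, so $dK_k$ is carried by $\{X_k=X_{k+1}\}$.

Up to bounded terms, $\sum_{i>k}D_i$ is the sum of the non-negative terms $2\theta a(x_i)/(x_i-x_j)$ over $j\le k<i$ with $x_j\neq x_i$. So each of these is integrable along $X$. The same holds for $a(x_j)/(x_i-x_j)$, since $a[x_i,x_j]$ is bounded. Hence $(*)$ applies to $Z=X_{k+1}-X_k$ for $0<k<m$. Since $D_k=D_{k+1}$ when $Z=0$, it gives
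\begin{align*}
2\,dK_k=\one_{\{Z=0\}}(dK_{k-1}+dK_{k+1}).
\end{align*}
So the non-negative sequence $k\mapsto K_k(t)$ is convex and vanishes at $k=0$ and $k=m$. It is therefore zero. Now $dX_i=d(M_{i-1}-M_i)+D_i(X)dt$, and the martingales $M_{i-1}-M_i$ are orthogonal with brackets $2\int a(X_i)dt$. Representing them as Brownian integrals, on an extended probability space, gives (\ref{sde}).

\paragraph{Step 4} We prove pathwise uniqueness. Let $x,x'$ be regular points of a compact set. Put $\sigma_i=1$ if $x_i>x_i'$ and $\sigma_i=-1$ otherwise. We claim that
\begin{align}\label{onesided}
\sum_i\sigma_i\left(D_i(x)-D_i(x')\right)\le C\sum_i|x_i-x_i'|.
\end{align}
The terms containing $b$ are Lipschitz. A pair $j<i$ with $\sigma_i=\sigma_j$ contributes the polynomial $\pm2\theta a[x_i,x_j]$ to $\sum\sigma_lD_l(x)$, and likewise for $x'$, so it is harmless.

If $\sigma_i=1$ and $\sigma_j=-1$, then $x_j\le x_j'\le x_i'\le x_i$. The pair contributes $2\theta(G(x_i,x_j)-G(x_i',x_j'))$ to the left side of (\ref{onesided}), where $G(u,u)=0$ and, for $u>v$,
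\begin{align*}
G(u,v)=\frac{a(u)+a(v)}{u-v}=a[u,v]+\frac{2a(v)}{u-v}=-a[u,v]+\frac{2a(u)}{u-v}.
\end{align*}
Up to a polynomial, $G$ is non-increasing in $u$ by the middle expression and non-decreasing in $v$ by the last one. This gives the required bound when $x_j'<x_i'$. If $x_j'=x_i'=z$, then $z$ is an inert endpoint and one of $x_i,x_j$ equals $z$. In that case $G(x_i,x_j)=\pm a[x_i,x_j]$ and $a[z,z]=0$, and the bound holds again. The case $\sigma_i=-1$, $\sigma_j=1$ follows by exchanging $x$ and $x'$. This proves (\ref{onesided}).

Let $X,X'$ be solutions with the same initial value and the same Brownian motions. Since $(\sqrt{a(u)}-\sqrt{a(v)})^2\le C|u-v|$ locally, $(*)$ shows that $X_i-X_i'$ has no local time at $0$. Tanaka's formula, (\ref{onesided}) and Gronwall's lemma give $X=X'$ up to the exit from any compact set. Strong existence and uniqueness in law follow from the Yamada--Watanabe theorem, in the general form of \cite{Kurtz}.
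\end{proof}

As usual, the Markov property follows from uniqueness for the martingale problem. The next lemma will replace the method of moments. It rests on the superposition principle of Figalli \cite{Figalli} and Trevisan \cite[Theorem 2.5]{Trevisan}, which we use in the following form.

\begin{quote}
Let $\cG=\sum C_{kl}\partial_k\partial_l+\sum c_k\partial_k$ have bounded Borel coefficients on $\R^d$, with $(C_{kl})$ symmetric and non-negative definite. Let $(\pi_t)_{t\le T}$ be a weakly continuous family of probability measures with $\pi_t(G)=\pi_0(G)+\int_0^t\pi_s(\cG G)ds$ for all $G\in C_c^\infty(\R^d)$. Then the martingale problem for $\cG$ has a solution with continuous paths and time marginals $\pi_t$.
\end{quote}

\begin{lem}\label{minimal}
Let $(a,b)$ be admissible. Let $(\mu_t)_{t\ge0}$ be a measurable family of sub-probability measures on $W^m(I)$, with $\mu_0$ of mass one. Suppose that
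\begin{align}\label{forward}
\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(\cL f)\,ds
\end{align}
for every $f\in\cD_m$ such that, on $W^m(I)$, $f$ vanishes at infinity and $\cL f$ is bounded. Then $\mu_t\ge\mu_0P^{(m)}_{a,b}(t)$ for all $t$. In particular, equality holds if there is no explosion.
\end{lem}

\begin{proof}
Define $\Phi=(\Phi_0,\dots,\Phi_m)$ by $\Phi(x)=e^{-|x|^2}(1,e_1(x),\dots,e_m(x))$. Its components lie in $\cD_m$. With $\Phi(\infty)=0$, it is a homeomorphism of $W^m(I)\cup\{\infty\}$ onto a compact subset of $\R^{m+1}$. Set
\begin{align*}
c_k(\Phi(x))=\cL\Phi_k(x),\qquad C_{kl}(\Phi(x))=\sum_ia(x_i)\,\partial_i\Phi_k(x)\,\partial_i\Phi_l(x),
\end{align*}
and let these coefficients vanish off $\Phi(W^m(I))$. They are bounded and Borel, and $(\cG G)\circ\Phi=\cL(G\circ\Phi)$ by the chain rule.

Let $\pi_t=\Phi_*\mu_t+(1-\mu_t(1))\delta_0$. Applying (\ref{forward}) to $G\circ\Phi-G(0)$ shows that $\pi_t$ solves the forward equation for $\cG$. In particular it is vaguely, hence weakly, continuous. Fix $T$ and let $Z=(Z_0,\dots,Z_m)$ be given by the superposition principle. By continuity it stays in the compact image of $\Phi$.

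Until $Z$ first hits $0$, the process $X=\Phi^{-1}(Z)$ is continuous in $W^m(I)$, and this hitting time is its explosion time. Since $e_k(X)=Z_k/Z_0$, the process (\ref{mp}) is a local martingale for every symmetric polynomial $f$. By Proposition \ref{wellposed}, applied on $[0,T]$, $X$ is distributed as the solution of (\ref{sde}) with initial law $\mu_0$. So $\mu_0P^{(m)}_{a,b}(t)$ is the part of $\mu_t$ contributed by paths of $Z$ that have not hit $0$ by time $t$.
\end{proof}

\section{Proofs}

Throughout this section we write $\eta=\theta-1$, $\cL^+=\cL^{(N)}_{a,b}$ and $\cL^-=\cL^{(n)}_{a,b+\theta a'}$. The corresponding semigroups are $P^+(t)$ and $P^-(t)$.

\begin{proof}[Proof of Theorem \ref{Main}]
There are four steps. The first two are carried out in greater generality, for use in the other proofs.

\paragraph{Step 1} Let $a,b$ be any smooth functions. For strictly interlacing $x,y$ we compute
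\begin{align*}
R(x,y)=\frac{\cL^+_x\lambda-(\cL^-_y)^*\lambda}{\lambda},
\end{align*}
where $*$ is the formal adjoint with respect to Lebesgue measure. Write $[xxy]$ for the sum of $a[x_i,x_k,y_j]$ over $i<k$ and all $j$. Define $[xxx]$, $[xyy]$ and $[yyy]$ in the same way, as sums over unordered triples of distinct points. We claim that
\begin{align}\label{R}
R=2(1-2\theta)\Sigma_1+2\eta^2\Sigma_2+\eta(\eta-1)\Sigma_3+(3\theta-2)\Sigma_4+\eta\Sigma_5+\Sigma_6,
\end{align}
where
\begin{gather*}
\Sigma_1=[xxx]-[yyy],\qquad\Sigma_2=[xyy]-[xxy],\qquad\Sigma_3=\sum_{i,j}a[x_i,y_j,y_j],\\
\Sigma_4=\sum_{j<l}a'[y_j,y_l],\qquad\Sigma_5=\sum_ja''(y_j),\\
\Sigma_6=(1-2\theta)\sum_{i<k}b[x_i,x_k]+\sum_{j\le l}b[y_j,y_l]+\eta\sum_{i,j}b[x_i,y_j].
\end{gather*}

Let $z$ be one of the $2n+1$ points. Let $S$ be the sum of $1/(z-z')$ over the other points $z'$ of the same level, and $T$ the sum over the points of the other level. Let $S_2,T_2$ be the corresponding sums of $1/(z-z')^2$. Then $\partial_z\log\lambda$ equals $(1-2\theta)S+\eta T$ for $z=x_i$, and $S+\eta T$ for $z=y_j$. In both $\cL^+_x\lambda/\lambda$ and $(\cL^-_y)^*\lambda/\lambda$, the coefficient of $a(z)$ is
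\begin{align*}
&((1-2\theta)S+\eta T)(S+\eta T)-(1-2\theta)S_2-\eta T_2\\
&\qquad=\eta^2\left((S-T)^2-S_2-T_2\right)-\theta^2(S^2-S_2)+\eta(\eta-1)T_2,
\end{align*}
because $\eta^2-\theta^2=1-2\theta$. Multiply by $a(z)$ and sum, with sign $+$ for the $x_i$ and $-$ for the $y_j$. Using $a[z_1,z_2,z_3]=\sum_pa(z_p)/\prod_{q\ne p}(z_p-z_q)$, we get
\begin{align*}
2\eta^2(\Sigma_1+\Sigma_2)-2\theta^2\Sigma_1+\eta(\eta-1)\sum_{i,j}\frac{a(x_i)-a(y_j)}{(x_i-y_j)^2}.
\end{align*}
The remaining terms of $R$ are
\begin{align*}
&\sum_{z=x_i}b(z)\left((1-2\theta)S+\eta T\right)+\sum_{z=y_j}\left(b(z)(S+\eta T)+b'(z)\right)\\
&\qquad+\sum_{z=y_j}\left(a'(z)\left((3\theta-2)S+\eta(\eta-1)T\right)+\eta a''(z)\right).
\end{align*}
The first line is $\Sigma_6$. In the second line, the terms with $T$ combine with the preceding double sum to give $\eta(\eta-1)\Sigma_3$, and the others give $(3\theta-2)\Sigma_4+\eta\Sigma_5$. This proves (\ref{R}).

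In particular $R$ extends smoothly to all $(x,y)$, and it is symmetric in $x$ and in $y$. We need its Taylor coefficients at a point where all variables are equal. By translation take this point to be $0$, and let $a_k,b_k$ be the Taylor coefficients of $a,b$ there. The divided difference of $z^k$ at $r$ points is the complete homogeneous symmetric polynomial of degree $k-r+1$. So the coefficient of a monomial of degree $d$ is a multiple of $a_{d+2}$ in $\Sigma_1,\dots,\Sigma_5$, and a multiple of $b_{d+1}$ in $\Sigma_6$. Counting terms gives these multiples:
\begin{align*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
&\Sigma_1&\Sigma_2&\Sigma_3&\Sigma_4&\Sigma_5&\Sigma_6\\\hline
1&\binom n2&-\binom N2&nN&n(n-1)&2n&0\\
x_1,\ x_1^2&\binom n2&-\binom N2&n&0&0&-n\theta\\
y_1&-\binom{n-1}2&N(n-2)/2&2N&3(n-1)&6&N\theta\\
y_1^2&-\binom{n-1}2&N(n-2)/2&3N&4(n-1)&12&N\theta+1\\
x_1x_2&n-1&-n&0&0&0&1-2\theta\\
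y_1y_2&2-n&N&0&4&0&1\\
x_1y_1&0&-1&2&0&0&\eta\\
x_1x_2y_1&0&-1&0&0&0&0
\end{array}
\end{align*}
The row $y_1y_2$ is absent when $n=1$. Put $\kappa=b_2-(1-n\theta)a_3$ and $\delta=b_3-2a_4$. Substituting in (\ref{R}), the constant term of $R$ is $0$ and the other coefficients are
\begin{align}\label{coefficients}
\begin{aligned}
x_1&:\ -n\theta\kappa,& y_1&:\ N\theta\kappa,\\
x_1^2&:\ -n\theta\left((n\theta+1)a_4+\delta\right),\quad& y_1^2&:\ (N\theta+1)(N\theta a_4+\delta),\\
x_1x_2&:\ -2n\theta^2a_4+(1-2\theta)\delta,& y_1y_2&:\ 2N\theta^2a_4+\delta,\\
x_1y_1&:\ \eta\delta,& x_1x_2y_1&:\ -2\eta^2a_5.
\end{aligned}
\end{align}
If $a,b$ are polynomials satisfying (\ref{quartic}), then $R$ has degree at most two and $\delta=0$. Hence
\begin{align}\label{kernelidentity}
R(x,y)=V(y)-U(x).
\end{align}

\paragraph{Step 2} We show that, under (\ref{quartic}) and for every $\theta>0$,
\begin{align}\label{generatorrelation}
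(\cL^++U)\Lambda f=\Lambda(\cL^-+V)f\quad\text{on }W^N(\R),\qquad f\in\cD_n.
\end{align}
Fix $a,b$, and first let $f$ be a symmetric polynomial and $\theta>3$. For $x$ with distinct ordered coordinates and $y\in\R^n$, the functions $\lambda$ and $\lambda/(y_j-y_l)$ are then $C^2$ in $(x,y)$. They are supported in $y\in\prod_j[x_j,x_{j+1}]$. So we may differentiate under the integral and integrate by parts without boundary terms, which gives
\begin{align*}
\cL^+\Lambda f(x)-\Lambda\cL^-f(x)=\int R(x,y)\lambda(x,y)f(y)\,dy.
\end{align*}
By (\ref{kernelidentity}) this is (\ref{generatorrelation}), and it extends to all $x$ by continuity.

The moments $\E\prod w_i^{k_i}=\prod_i(\theta)_{k_i}/(N\theta)_{\sum k_i}$ are rational in $\theta$, with no poles in $(0,\infty)$. By (\ref{dirichlet}), the same is true of both sides of (\ref{generatorrelation}) for fixed $f$ and $x$. So the identity holds for all $\theta>0$.

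For general $f=F\circ e$, approximate $F$ by polynomials in $C^2_{\rm loc}(\R^n)$. Then $f$ is approximated in $C^2_{\rm loc}$, and so is $\Lambda f$, by (\ref{dirichlet}). Both sides of (\ref{generatorrelation}) pass to the limit.

\paragraph{Step 3} From now on assume that $(a,b)$ is admissible and satisfies (\ref{cubic}), so that $U=V=0$. Fix $x\in W^N(I)$ and let
\begin{align*}
\mu_t=(P^+(t)\Lambda)(x,\cdot),\qquad\nu_t=(\Lambda P^-(t))(x,\cdot).
\end{align*}
Let $f\in\cD_n$ be such that, on $W^n(I)$, $f$ vanishes at infinity and $\cL^-f$ is bounded \textit{above}. Then $g=\Lambda f$ is smooth, symmetric and vanishes at infinity on $W^N(I)$. By Step 2, $\cL^+g=\Lambda\cL^-f$ is bounded above there. If $\tau_k$ is the exit time of the $N$-particle process from the ball of radius $k$, then
\begin{align*}
\E_x\,g(X(t\wedge\tau_k))=g(x)+\E_x\int_0^{t\wedge\tau_k}\Lambda\cL^-f(X(s))\,ds.
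\end{align*}
Let $k\to\infty$. The left side tends to $P^+(t)g(x)$, because $g$ vanishes at infinity. On the right we apply monotone convergence to the positive and negative parts. We obtain
\begin{align}\label{forwardmu}
\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(\cL^-f)\,ds,
\end{align}
and the integral converges absolutely. The same argument for the $n$-particle process shows that $\nu_t$ also satisfies (\ref{forwardmu}). Since $\mu_0=\nu_0=\Lambda(x,\cdot)$, Lemma \ref{minimal} gives $\mu_t\ge\nu_t$.

\paragraph{Step 4} It remains to prove equality. If $I$ is compact there is no explosion. If $a_3=0$, then $b_2=0$, and $\cL^\pm$ applied to $1+|\cdot|^2$ gives a polynomial of degree at most two. So $1+|\cdot|^2$ is a Lyapunov function and again there is no explosion. In both cases $\nu_t$ has mass one, and hence $\mu_t=\nu_t$.

Otherwise $a$ has degree three and $I$ is unbounded, so $I$ is a half-line. Translations and reflections preserve $\Lambda$ and (\ref{cubic}), so we may assume $I=[0,\infty)$ and $a_3>0$. Put
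\begin{align*}
r(y)=1+y_1+\dots+y_n,\qquad h=r^{-N\theta}.
\end{align*}
On $W^n(I)$ the function $h$ agrees with an element of $\cD_n$ and vanishes at infinity. The quadratic coefficient of $b+\theta a'$ is $(1-n\theta+3\theta)a_3$, and $1-n\theta+3\theta+2\theta(n-1)=1+N\theta$. Therefore, on $W^n(I)$,
\begin{align*}
\cL^-r=\sum_j(b+\theta a')(y_j)+2\theta\sum_{j<l}a[y_j,y_l]\ge(1+N\theta)a_3|y|^2-Cr.
\end{align*}
Also $\sum_ja(y_j)\le a_3r|y|^2+Cr^2$. The terms in $|y|^2$ cancel, and we get
\begin{align*}
\cL^-h=N\theta h\left((1+N\theta)\frac{\sum_ja(y_j)}{r^2}-\frac{\cL^-r}{r}\right)\le C'h.
\end{align*}
So (\ref{forwardmu}) holds with $f=h$ for both $\mu$ and $\nu$. Subtracting, and using $\mu_s\ge\nu_s$,
\begin{align*}
0\le(\mu_t-\nu_t)(h)\le C'\int_0^t(\mu_s-\nu_s)(h)\,ds.
\end{align*}
Gronwall's lemma gives $(\mu_t-\nu_t)(h)=0$. Since $h>0$, we conclude that $\mu_t=\nu_t$.
\end{proof}

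\begin{proof}[Proof of Theorem \ref{Converse}]
We first pass to the generators. The singularities of $\lambda$ then force (\ref{form}), and formula (\ref{R}) determines $a$ and $b$.

\paragraph{Step 1} Let $f\in C_c^\infty(\Omega^n)$ and $x\in\Omega^N$. Applying the definition of the interior generator to $f$ and to $\cB f$ shows that $(Q(t)f-f)/t\to\cB f$ uniformly on $\Omega^n$ as $t\downarrow0$. The measure $\Lambda(x,\cdot)$ is carried by $\Omega^n$, so $\Lambda Q(t)f(x)$ has derivative $\Lambda\cB f(x)$ at $t=0$.

The function $g=\Lambda f$ is bounded and smooth. Choose $\chi\in C_c^\infty(\Omega^N)$ with $0\le\chi\le1$ and $\chi=1$ near $x$. Then
\begin{align*}
|P(t)((1-\chi)g)(x)|\le\|g\|_\infty\left(1-P(t)\chi(x)\right)=o(t).
\end{align*}
So $P(t)g(x)$ has derivative $\cA(\chi g)(x)=\cA g(x)$ at $t=0$. We conclude that (\ref{withpotentials}) holds with $\tilde U=\tilde V=0$.

\paragraph{Step 2} We show that (\ref{withpotentials}) implies (\ref{form}), for any $\theta>0$ and any smooth $\tilde U,\tilde V$. The function $\lambda$ is locally integrable on $\Omega^N\times\Omega^n$, and (\ref{withpotentials}) says that
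\begin{align}\label{distribution}
(\cA_x+\tilde U)\lambda=(\cB_y^*+\tilde V)\lambda
\end{align}
in the sense of distributions there.

For $i\in\{j,j+1\}$, let $F_{ij}$ be the set of $(x,y)\in\Omega^N\times\Omega^n$ where $x_i=y_j$ and all other interlacing inequalities hold strictly. We use the following observation twice.
\begin{itemize}
\item[$(**)$] If smooth functions $\phi_i$ on $\Omega^N$ and $\hat\phi_j$ on $\Omega^n$ satisfy $\phi_i(x)=\hat\phi_j(y)$ on every $F_{ij}$, then there is one smooth $\phi$ on $I^\circ$ with $\phi_i(x)=\phi(x_i)$ and $\hat\phi_j(y)=\phi(y_j)$ for all $i,j$.
\end{itemize}
Indeed, given $x$ and $i$, there are $j,y$ with $(x,y)\in F_{ij}$. This remains true when $x_k$, $k\ne i$, is moved slightly. So $\partial_k\phi_i=0$. The slices of $\Omega^N$ are convex, so $\phi_i$ depends only on $x_i$. Likewise $\hat\phi_j$ depends only on $y_j$. The common value $x_i=y_j$ on $F_{ij}$ ranges over all of $I^\circ$, so $\phi_j=\hat\phi_j=\phi_{j+1}$ as functions of one variable.

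Near a point of $F_{ij}$ put $s=y_j-x_i$. Then $\lambda=E(s)\psi(x,y)$, where $\psi$ is smooth and positive and $E(s)=|s|^{\theta-1}\one_{\{\pm s>0\}}$. The distributions $E,E',E''$ are non-zero and homogeneous of degrees $\theta-1,\theta-2,\theta-3$. This includes the cases $\theta=1,2$, where Dirac masses appear. Equation (\ref{distribution}) reads
\begin{align}\label{singular}
p_2E''+p_1E'+p_0E=0,
\end{align}
with $p_0$ smooth and
\begin{align*}
p_2=(\alpha_i-\gamma_j)\psi,\qquad p_1=(v_j-u_i)\psi-2\alpha_i\partial_{x_i}\psi-2\partial_{y_j}(\gamma_j\psi).
\end{align*}
Test (\ref{singular}) against $\varphi(s/\epsilon)\rho$, where $\rho$ is a test function of the remaining coordinates. As $\epsilon\downarrow0$, the term $p_kE^{(k)}$ gives
\begin{align*}
\epsilon^{\theta-k}\Big(\langle E^{(k)},\varphi\rangle\int p_k|_{s=0}\,\rho+o(1)\Big).
\end{align*}
Hence $p_2=0$ on $F_{ij}$. By $(**)$ there is a smooth $a$ with $\alpha_i(x)=a(x_i)$ and $\gamma_j(y)=a(y_j)$.

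Now $p_2=-s\,a[x_i,y_j]\psi$, and $sE''=(\theta-2)E'$ by homogeneity. So (\ref{singular}) involves only $E'$ and $E$, and the same scaling argument gives $p_1=(\theta-2)a'(x_i)\psi$ on $F_{ij}$. That is,
\begin{align*}
v_j-u_i=\theta a'(x_i)+2a(x_i)(\partial_{x_i}+\partial_{y_j})\log\psi\qquad\text{on }F_{ij}.
\end{align*}
From (\ref{density}), at $x_i=y_j$,
\begin{align*}
(\partial_{x_i}+\partial_{y_j})\log\psi=\theta\sum_{l\ne j}\frac1{y_j-y_l}-\theta\sum_{k\ne i}\frac1{x_i-x_k}.
\end{align*}
Therefore $(**)$ applies to the functions
\begin{align*}
u_i(x)-2\theta\sum_{k\ne i}\frac{a(x_i)}{x_i-x_k}\qquad\text{and}\qquad v_j(y)-2\theta\sum_{l\ne j}\frac{a(y_j)}{y_j-y_l}-\theta a'(y_j).
\end{align*}
They equal $b(x_i)$ and $b(y_j)$ for a single smooth $b$, which is (\ref{form}). On the open set of strictly interlacing pairs, (\ref{distribution}) now becomes
\begin{align}\label{interior}
R(x,y)=\tilde V(y)-\tilde U(x).
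\end{align}

\paragraph{Step 3} In the present case $R=0$ on that open set. For each $z\in I^\circ$, the point with all coordinates equal to $z$ lies in its closure. Since $R$ is smooth, all its Taylor coefficients at this point vanish. So every expression in (\ref{coefficients}) is zero, where now $a_k=a^{(k)}(z)/k!$ and $b_k=b^{(k)}(z)/k!$.

The coefficient of $x_1$ gives $b_2=(1-n\theta)a_3$ for all $z$. When $\theta=n=1$ this says that $b$ is affine. In general, differentiating in $z$ gives
\begin{align}\label{differentiated}
3b_3=4(1-n\theta)a_4.
\end{align}
If $\theta\ne1$, the coefficient of $x_1y_1$ gives $\delta=0$, and that of $x_1x_2$ then gives $a_4=0$. If $\theta=1$, the coefficient of $x_1x_2$ gives $b_3=2(1-n)a_4$. Together with (\ref{differentiated}) this forces $a_4=0$ when $n\ge2$.

So for $(\beta,n)\ne(2,1)$ we have $a_4=0$ for all $z$, and then $b_3=0$ by (\ref{differentiated}). Thus $a$ and $b$ are polynomials satisfying (\ref{cubic}).
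\end{proof}

\begin{rmk}
When $(\beta,n)=(2,1)$, the relation between the generators puts no restriction on $a$. In this case $\Lambda F'(x)=F[x_1,x_2]$. For smooth $a$ and affine $b$, direct differentiation gives
\begin{align*}
\cL^+\Lambda F'=(aF''+bF'-b_1F)[x_1,x_2]=\Lambda\cL^-F'.
\end{align*}
\end{rmk}

\begin{proof}[Proof of Theorem \ref{Quartic}]
(i) Since $I$ is compact, we may subtract the same constant from $U$ and $V$ so that both are non-positive. Fix $x$ and let $\mu_t=(P^{(N)}_{a,b;U}(t)\Lambda)(x,\cdot)$. By It\^o's formula and (\ref{generatorrelation}),
\begin{align*}
\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(\cL^-f+Vf)\,ds,\qquad f\in\cD_n.
\end{align*}
We restore the killed mass by defining the non-negative measures
\begin{align*}
\rho_t=\mu_t-\int_0^t(V\mu_s)P^-(t-s)\,ds.
\end{align*}
Insert $P^-(t-s)f=f+\int_s^tP^-(u-s)\cL^-f\,du$ and use Fubini's theorem. This gives $\rho_t(f)=\mu_0(f)+\int_0^t\rho_u(\cL^-f)\,du$. Taking $f=1$ shows that $\rho_t$ is a probability measure. Lemma \ref{minimal} then yields $\rho_t=\mu_0P^-(t)$, that is,
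\begin{align*}
\mu_t=\mu_0P^-(t)+\int_0^t(V\mu_s)P^-(t-s)\,ds.
\end{align*}
By the Markov property, $\mu_0P^{(n)}_{a,b+\theta a';V}(t)$ solves the same equation. Iterating the equation $k$ times bounds the total variation of the difference of the two solutions by $2(t\|V\|_\infty)^k/k!$. So they coincide, which proves (i).

(ii) Step 2 of the proof of Theorem \ref{Converse} gives (\ref{form}) and (\ref{interior}). So $\partial_{x_1}\partial_{y_1}R$ vanishes on the set of strictly interlacing pairs, and by continuity it vanishes with all its derivatives at each point $(z,\dots,z)$, $z\in I^\circ$. Since $\eta\ne0$, the last line of (\ref{coefficients}) gives $a_5=0$ and $b_3=2a_4$ at every $z$. Hence $a$ and $b$ are polynomials satisfying (\ref{quartic}). Comparing (\ref{interior}) with (\ref{kernelidentity}), we find $\tilde U(x)-U(x)=\tilde V(y)-V(y)$ for all strictly interlacing $x,y$. Every $x\in\Omega^N$ and every $y\in\Omega^n$ occurs in such a pair. So both sides are locally constant on connected sets, and they equal the same constant.
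\end{proof}

\end{document}
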